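# The Exact Cost of Three-Operator Splitting on Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal point of an entrywise plus a spectral convex function at a large Gaussian matrix. We determine the smallest error that a splitting method can reach with $n$ rounds of eigendecompositions. A three-operator splitting with two constant step sizes and no inertia comes within a factor $\sqrt2$ of this error for every $n$. Its linear rate is below $\sqrt{16/\pi^2-1}\approx0.788$ for all admissible pairs of functions, and this constant is sharp. We also prove a dimension-free linear rate for the inertial forward-Douglas-Rachford method on projections to the doubly nonnegative cone.

## 1 Introduction

We study the following random instance of three-composite convex minimization.

**Problem 1** (Entrywise plus spectral minimization). Equip the real symmetric $d\times d$ matrices with the norm $\|X\|=\|X\|_F/d$. Let $Z$ be symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. For proper lower semicontinuous convex functions $f,g\colon\mathbb R\to\left]-\infty,+\infty\right]$, set
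$$F(X)=\frac1{d^2}\sum_{i,j}f(X_{ij}),\qquad G(X)=\frac1d\operatorname{Tr}g(X/\sqrt d).$$
The problem is to find the minimizer $X^\star$ of $F(X)+G(X)+\frac12\|X-Z\|^2$.

**Assumption.** Both $f$ and $g$ are $o(x^2)$ as $|x|\to\infty$ within their domains. Moreover, either (a) one of them is finite and Lipschitz on $\mathbb R$, or (b) both have domain $[0,+\infty[$ and are Lipschitz there.

Case (a) contains the nuclear norm with box constraints. It also contains the $\ell_1$ norm combined with the nuclear norm, a semidefinite constraint or a log-determinant barrier. Case (b) contains the projection to the doubly nonnegative (DNN) cone. The prox of $F$ is cheap, and the prox of $G$ costs one eigendecomposition.

Cevher, Vũ and Yurtsever [1] added inertia to the three-operator splitting of Davis and Yin [2]. They tested the resulting method (IFDR) and its restarted version (IFDR-R) on the DNN projection, among other problems. Their work raises two questions. How much more expensive is the joint prox than the two individual ones? How much of this cost can inertia and restarts remove?

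We answer both questions for Problem 1 in the limit $d\to\infty$. We compute the optimal error after $n$ rounds of eigendecompositions, over methods with arbitrary memory and adaptively chosen parameters. No such method gains more than a factor $\sqrt2$ over a properly tuned splitting without inertia. That splitting has relative error at most
$$\sqrt2\,\big(16/\pi^2-1\big)^{n/2}.$$
Thus each further digit costs fewer than ten eigendecompositions, and no condition number enters.

The worst-case theory is very different. The accelerated method of [2] has error $O(1/n)$, and sublinear rates are unavoidable for two general proximal oracles [3]. Recent accelerated three-operator methods [4] also concern the worst case. Local analyses need regularity conditions, which can fail for DNN projections [5]. Average-case optimal methods are known for quadratic problems [6], and message passing is optimal among first-order methods in certain estimation problems [7]. In those settings a fixed random matrix acts on vectors, whereas here the eigenvectors change at every iteration. To our knowledge, neither the optimal error nor a universal rate was known for Problem 1.

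We borrow several ideas. Our algorithm has the form of vector approximate message passing [8] with frozen coefficients, and three-operator splitting with unequal steps appears in [9]. Tracking correlations between iterates goes back to Bolthausen [10]. Our tools are graph matrices [11]. Lemma 1(i) is analogous to the diagram calculus of Jones and Pesenti [12]. Lemma 1(ii) is close to work of Potechin and Xu [13], who show that the graph matrices in their construction for the Lovász theta function behave like Wigner matrices. Chen and El Alaoui [14] obtain a Gaussian-semicircular state evolution for a Gaussian measurement operator. We prove the versions that we need.

Section 2 constructs a Hilbert space in which splitting methods have a limit. Section 3 gives the algorithm and the optimal error. Section 4 proves the universal rate, and Section 5 treats the DNN cone and IFDR.

## 2 Notation & Preliminaries

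Limits of random quantities are taken in probability as $d\to\infty$, and $C$ denotes constants independent of $d$. We write $\mathbf I=\sqrt d\,\mathrm{Id}$ and $\mathbf J$ for the all-ones matrix; both have norm one. $K_f$ is the recession cone of the closure of $\operatorname{dom}f$, and $P_K$ is the projection onto $K$.

**Scalar laws.** Let $\mu_1$ be the standard normal law and $\mu_2$ the semicircle law on $[-2,2]$. Their orthonormal polynomials are $H_k$ and $S_k$, where $S_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$.

**Entrywise and spectral maps.** A Lipschitz function $\varphi\colon\mathbb R\to\mathbb R$ is *regular* if $\varphi^\infty(c)=\lim_{t\to+\infty}\varphi(tc)/t$ exists for all $c$. The maps
$$\mathsf E_\varphi X=(\varphi(X_{ij}))_{i,j},\qquad \mathsf S_\varphi X=\sqrt d\,\varphi(X/\sqrt d)$$
have the same Lipschitz constant as $\varphi$. The function $\varphi=\operatorname{prox}_{\gamma f}$ is regular with $\varphi^\infty=P_{K_f}$, and $\mathsf E_\varphi=\operatorname{prox}_{\gamma F}$. Likewise, $\operatorname{prox}_{\gamma G}$ is the spectral map of $\operatorname{prox}_{\gamma g}$.

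**Schemes.** A *scheme* is a finite list of instructions, independent of $d$, that starts from $Z,\mathbf I,\mathbf J$. Each instruction forms a linear combination of earlier matrices, or applies $\mathsf E_\varphi$ or $\mathsf S_\varphi$ for some regular $\varphi$. The *depth* is the largest number of spectral maps along a chain of dependencies.

An *adaptive* scheme may choose its coefficients, and the step sizes in $\operatorname{prox}_{\gamma F}$ and $\operatorname{prox}_{\gamma G}$, as arbitrary measurable functions of $Z$. Their values must lie in fixed compact subsets of $\mathbb R$ and $]0,+\infty[$, respectively. For example, $n$ iterations of IFDR or IFDR-R, started at zero, form an adaptive scheme of depth $n$.

**Shapes.** A *shape* is a multigraph with a left and a right terminal, built from the single edge $e$ by series and parallel composition. Shapes are taken up to isomorphism, and $\Gamma^\top$ is $\Gamma$ with its terminals exchanged. Every shape other than $e$ is of exactly one of two types:

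- A *series shape* is, uniquely, an ordered series composition of at least two non-series shapes.
- A *parallel shape* is, uniquely, an unordered parallel composition of at least two non-parallel shapes.

Every vertex lies on a simple path between the terminals. Hence a non-series shape has no cut vertex. In a series shape, the terminals are not adjacent and the internal vertices induce a connected graph.

**Graph matrices.** Let $\Gamma$ have $v$ internal vertices and edge multiplicities $m(x,y)$. Set $M_\Gamma(i,i)=0$ and, for $i\ne j$,
$$M_\Gamma(i,j)=d^{-v/2}\sum_\ell\prod_{\{x,y\}}\mathrm{He}_{m(x,y)}\big(Z_{\ell(x)\ell(y)}\big).$$
Here $\mathrm{He}_m=\sqrt{m!}\,H_m$, and $\ell$ runs over the injective labelings by $\{1,\dots,d\}$ that send the terminals to $i,j$. The variables $M_\Gamma(1,2)$ are centered and orthogonal.

Let $\mathcal K$ be the real Hilbert space with the shapes as an orthogonal basis and $\|\Gamma\|^2=\lim\mathbb E M_\Gamma(1,2)^2$. Let $\mathcal A$ and $\mathcal B$ be the closed spans of the non-parallel and the non-series shapes, respectively. Thus $\mathcal A\cap\mathcal B=\mathbb Re$.

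**Lemma 1.**

(i) *For non-parallel shapes, $\mathbb E\prod_{i=1}^kM_{\Gamma_i}(1,2)$ tends to the sum of $\prod\langle\Gamma_i,\Gamma_j\rangle$ over all pairings. If groups of factors are replaced by the entries of their parallel compositions, then the pairings with a pair inside a group are omitted.*

(ii) *For non-series shapes, $\mathbb E\,d^{-1}\operatorname{Tr}\prod_{i=1}^k(M_{\Gamma_i}/\sqrt d)$ tends to the sum of $\prod\langle\Gamma_i^\top,\Gamma_j\rangle$ over all noncrossing pairings. If groups of consecutive factors are replaced by $M_\Gamma/\sqrt d$, where $\Gamma$ is their series composition, then the pairings with a pair inside a group are omitted.*

*Proof.* Expand the product over labeled copies of the shapes. Each term is bounded, and it vanishes unless every labeled edge is used by at least two copies.

(i) The variable $Z_{12}$ occurs only in copies of $e$, and it satisfies the formula exactly. So assume that all shapes are series shapes. Every internal label occurs at least twice, and in the terms of leading order it occurs exactly twice. Two copies that share such a label share all edges at it, with equal multiplicities. Their interiors are connected, so they coincide. This gives the pairings. A parallel composition only adds the requirement that the copies in a group have disjoint interiors.

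(ii) The copies form a closed chain that starts at some label $o$. The normalization is $d^{-1-(k+\sum v_i)/2}$. Call a label in a copy *old* if it occurs in an earlier copy, and *recurring* if it occurs in a later one. The label $o$ always counts as both. An occurrence that is both is a *pivot*.

In a nonvanishing term, the two ends of each edge are both old or both recurring. The left terminal of a copy is old and its right terminal is recurring, so every copy contains a pivot. Each label other than $o$ has exactly two occurrences that are not pivots. Hence the number $L$ of labels satisfies
$$2(L-1)\le\sum_i(v_i+1).$$
The terms of leading order are therefore those with exactly one pivot in each copy.

A copy stays connected when its pivot is deleted, which leaves two possibilities. Either the pivot is the left terminal and no other label is old (the copy *opens*), or the pivot is the right terminal and no other label recurs (the copy *closes*). The first copy opens and the last one closes.

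Let $m+1$ be the first closing copy. Let $c$ be its right terminal and $K$ the set of its other labels. Copies $1,\dots,m$ form a chain that is glued only at consecutive terminals. Every edge of copy $m+1$ meets $K$, so it belongs to this chain. Copy $m+1$ has no cut vertex and contains the right terminal of copy $m$. Therefore it lies inside copy $m$.

Every edge of the chain that meets $K$ must be used again, and only copy $m+1$ can use it. Since copy $m$ without $c$ is connected, $K$ contains all its labels other than $c$. The left terminal of copy $m$ is not in $K$, because it either equals $o$ or meets an edge of copy $m-1$. So this terminal is $c$. The two copies are thus mirror images, and their multiplicities agree by orthogonality. Delete both and use induction.

We obtain exactly the noncrossing pairings of mirror copies, with all other labels distinct. Such a labeling is injective on a series group if and only if the group contains no pair. ∎

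**The limit space.** The limits in Lemma 1 are the classical [15] and free [16] Wick formulas. They give two readings of $\mathcal K$.

- *Entrywise reading.* The elements of $\mathcal A$ are centered jointly Gaussian variables, $\mathbf J$ is the constant $1$, and a parallel shape is the Wick product of its parts. Then $\mathbb R\mathbf J\oplus\mathcal K$ is the $L^2$ space of these variables.
- *Spectral reading.* $\mathbb R\mathbf I\oplus\mathcal K$ is the full Fock space over $\mathcal B$, with vacuum $\mathbf I$ and series composition as tensor product. A non-series shape $\Gamma$ acts as creation by $\Gamma$ plus annihilation by $\Gamma^\top$. These operators generate a von Neumann algebra with a tracial state $\operatorname{tr}$. A series shape is the Wick product of its parts, and transposition is the adjoint.

Call $\xi$ *symmetric* if $\xi^\top=\xi$. Symmetric unit vectors $a\in\mathcal A$ and $b\in\mathcal B$ have laws $\mu_1$ and $\mu_2$ in the respective readings. For $k\ge2$, $H_k(a)$ lies in the closed span of the parallel shapes, and $S_k(b)=b^{\otimes k}$ lies in that of the series shapes. Moreover,
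$$\langle H_k(a),H_l(a')\rangle=1_{k=l}\langle a,a'\rangle^k,\qquad \langle S_k(b),S_l(b')\rangle=1_{k=l}\langle b,b'\rangle^k.\tag{1}$$

Let $\mathcal H$ be the symmetric part of $\mathbb R\mathbf I\oplus\mathbb R\mathbf J\oplus\mathcal K$. Using the entrywise reading in the first line and the spectral reading in the second, define
$$\begin{aligned}\mathsf E_\varphi(c\mathbf I+\xi)&=\varphi^\infty(c)\mathbf I+\varphi(\xi),&\quad\mathbf F(c\mathbf I+\xi)&=\iota_{K_f}(c)+\mathbb Ef(\xi),\\ \mathsf S_\varphi(c\mathbf J+\xi)&=\varphi^\infty(c)\mathbf J+\varphi(\xi),&\quad\mathbf G(c\mathbf J+\xi)&=\iota_{K_g}(c)+\operatorname{tr}g(\xi).\end{aligned}$$
These maps are Lipschitz on $\mathcal H$. The functions $\mathbf F,\mathbf G$ are convex and lower semicontinuous, and they satisfy Jensen's inequality for conditional expectations. Their proximal operators are the entrywise map of $\operatorname{prox}_{\gamma f}$ and the spectral map of $\operatorname{prox}_{\gamma g}$.

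In the spectral reading, these standard facts reduce to the scalar ones. Indeed, for self-adjoint $\xi,\eta$ there is a probability measure on $\mathbb R^2$ under which $\varphi(x)\psi(y)$ has mean $\operatorname{tr}(\varphi(\xi)\psi(\eta))$ [17].

**Representation.** Extend $\xi\mapsto M_\xi$ linearly to finite combinations of $\mathbf I$, $\mathbf J$ and shapes. Random matrices $X_d$ *represent* $\xi\in\mathcal H$ if, for each $\epsilon>0$, there is a finite combination $\eta\in\mathcal H$ with
$$\|\xi-\eta\|\le\epsilon\quad\text{and}\quad\limsup_d\mathbb E\|X_d-M_\eta\|^2\le\epsilon^2.$$
Representation is linear and implies $\mathbb E\|X_d\|^2\to\|\xi\|^2$. The matrix $Z$ represents $e$.

**Lemma 2.** *If $X_d$ represents $\xi$ and $\varphi$ is regular, then $\mathsf E_\varphi X_d$ and $\mathsf S_\varphi X_d$ represent $\mathsf E_\varphi\xi$ and $\mathsf S_\varphi\xi$.*

*Proof.* All the maps are Lipschitz, so we may assume that $X_d=M_\xi$ with $\xi$ finite.

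First write $\xi=c\mathbf I+\xi_0$, and approximate $\varphi(\xi_0)$ by a finite symmetric $\eta\in\mathbb R\mathbf J\oplus\mathcal K$. By Lemma 1(i), $M_{\xi_0}(1,2)$ and $M_\eta(1,2)$ differ by $o(1)$ in $L^2$ from the corresponding polynomials in finitely many non-parallel entries. These entries converge to Gaussians in law and in all moments. Hence
$$\mathbb E|\varphi(M_{\xi_0}(1,2))-M_\eta(1,2)|^2\to\|\varphi(\xi_0)-\eta\|^2.$$
The diagonal entries of $\mathsf E_\varphi M_\xi$ equal $\varphi^\infty(c)\sqrt d+o(\sqrt d)$. This proves the entrywise claim.

Now write $\xi=c\mathbf J+\xi_0$ and $M=M_{\xi_0}$. By Lemma 1(ii), $\sqrt d\,\psi(M/\sqrt d)$ represents $\psi(\xi_0)$ for every polynomial $\psi$. The expected spectral law of $M/\sqrt d$ converges, with all moments, to the compactly supported law of $\xi_0$. Polynomial approximation then shows that $\mathsf S_\varphi M$ represents $\varphi(\xi_0)$.

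Finally, let $R=\mathrm{Id}-\mathbf J/d$. Since $\mathbb E\operatorname{Tr}M^4=O(d^3)$, we have $\|M-RMR\|\le2\|M\|_{\rm op}/d\to0$ in $L^2$. The spectral claim now follows from
$$\mathsf S_\varphi(RMR+c\mathbf J)=\mathsf S_\varphi(RMR)+d^{-1/2}\big(\varphi(c\sqrt d)-\varphi(0)\big)\mathbf J.\qquad∎$$

For case (b) we must pass from approximate to exact feasibility. Below, $Y_-$ is the entrywise negative part of $Y$.

**Lemma 3.** *Let $Y=Y(Z)\succeq0$ be nonexpansive in $Z$ and equivariant under permutations of the indices. Suppose that $\mathbb E\|Y_-\|^2\le\epsilon^2$ for a fixed $\epsilon\in\left]0,1\right[$. With probability tending to one, $Y$ is within $C\epsilon^{1/5}$ of the DNN cone, where $C$ is absolute.*

*Proof.* Let $\mathcal C$ be the closed convex set of symmetric $X$ such that every row of $X_-$ has Euclidean norm at most $2\epsilon\sqrt d$. By exchangeability and Gaussian concentration, $Y\in\mathcal C$ with probability tending to one. Set
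$$E=(P_{\mathcal C}Y+\sqrt\epsilon\,\mathbf J)_-,\qquad\bar E=E-\mathbb EE.$$

Call a vector $y$ *flat* if $|y|\le1$ and $|y|_\infty^2\le1/(\sqrt\epsilon\,d)$. A matrix in $\mathcal C$ has at most $4\epsilon d$ entries $\le-\sqrt\epsilon$ in each row. So for $|x|\le1$ and flat $y$, the function $X\mapsto x^\top(X+\sqrt\epsilon\,\mathbf J)_-\,y$ is $2\epsilon^{1/4}$-Lipschitz on $\mathcal C$ for $\|\cdot\|_F$. The unit ball and the set of flat vectors each have a $\frac14$-net of size $9^d$ in their own gauge. Concentration and a union bound give
$$\sup_{|x|\le1,\ y\text{ flat}}|x^\top\bar Ey|\le C\epsilon^{1/4}\sqrt d$$
with probability tending to one.

For arbitrary $x,y$ in the unit ball, the Lipschitz constant is at most one. A union bound over supports of size at most $\sqrt\epsilon\,d$, and over nets on each support, gives $|x^\top\bar Ex|\le C\big(\sqrt\epsilon\log(2/\epsilon)\,d\big)^{1/2}$ for all such sparse $x$. Every unit vector is a flat vector plus a sparse one. Hence $\|\bar E\|_{\rm op}\le C\epsilon^{1/5}\sqrt d$.

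By equivariance, $\mathbb EE=c\mathbf J+c'\mathrm{Id}$ with $0\le c\le3\epsilon$ and $c'\ge-c$. Therefore $Y+\sqrt\epsilon\,\mathbf J+E+C\epsilon^{1/5}\mathbf I$ is positive semidefinite. It is entrywise nonnegative when $Y\in\mathcal C$, and $\|E\|\le2\epsilon$. ∎

**Lemma 4.** *$X^\star$ represents the minimizer $\xi^\star$ of $\mathbf F(\xi)+\mathbf G(\xi)+\frac12\|\xi\|^2-\langle e,\xi\rangle$ over $\mathcal H$.*

*Proof.* By the Assumption, this function is finite at some point of $\mathbb R\mathbf I\oplus\mathbb R\mathbf J$, so $\xi^\star$ exists. Suppose that $f$ is Lipschitz on $\mathbb R$ or that (b) holds. In the remaining case, exchange $F$ and $G$.

For $\rho\ge1$, replace $F$ and $\mathbf F$ by their Moreau envelopes with parameter $1/\rho$. Let $Y$ and $\xi^\rho$ be the new minimizers. They are the fixed points of
$$X\mapsto\operatorname{prox}_{G/(1+\rho)}\frac{Z+\rho\operatorname{prox}_{F/\rho}X}{1+\rho}$$
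and of its analogue on $\mathcal H$. Both maps contract by the factor $\rho/(1+\rho)$, so $Y$ represents $\xi^\rho$ by Lemma 2. The new objectives are $1$-strongly convex and increase to the original one. Hence $\xi^\rho\to\xi^\star$ as $\rho\to\infty$.

By strong convexity, $\frac12\|Y-X^\star\|^2$ is at most the difference of the two optimal values. For Lipschitz $f$, this difference is at most $C/\rho$.

In case (b), comparison with $X=0$ gives
$$\|X^\star\|+\|Y\|+\sqrt\rho\,\|Y-\operatorname{prox}_{F/\rho}Y\|\le C(1+\|Z\|).$$
Since $Y$ is a proximal point of $Z$, Lemma 3 applies for large $\rho$ with $\epsilon=C\rho^{-1/2}$. Evaluate the original objective at the resulting DNN matrix. With probability tending to one, this bounds the difference of the optimal values by $C(1+\|Z\|)\rho^{-1/10}$.

In both cases, $\limsup_d\mathbb E\|Y-X^\star\|^2\to0$ as $\rho\to\infty$. ∎

## 3 Algorithm & Convergence

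The parameters of the method come from a scalar system that involves neither $d$ nor $Z$. Its unknowns are $p,q\in\left]0,1\right]$ with $\delta:=p+q-1>0$, scales $\sigma_1,\sigma_2>0$, and shifts $m_1,m_2,t_1,t_2\in\mathbb R$. Put $\gamma_1=\delta/p$ and $\gamma_2=\delta/q$, and expand
$$U(x)=\operatorname{prox}_{\gamma_1f}(m_1+\sigma_1x)=\sum_{k\ge0}u_kH_k(x),\qquad V(x)=\operatorname{prox}_{\gamma_2g}(m_2+\sigma_2x)=\sum_{k\ge0}v_kS_k(x)$$
in $L^2(\mu_1)$ and $L^2(\mu_2)$. The system is
$$\begin{aligned}u_1&=p\sigma_1,&\quad u_1^2&=\delta^2+\textstyle\sum_{k\ge2}v_k^2,&\quad u_0&=pm_1+qt_2=P_{K_g}t_2,\\ v_1&=q\sigma_2,&\quad v_1^2&=\delta^2+\textstyle\sum_{k\ge2}u_k^2,&\quad v_0&=pt_1+qm_2=P_{K_f}t_1.\end{aligned}\tag{2}$$

> **Algorithm 1** (Three-operator splitting with two step sizes)
>
> **Input:** a solution of (2), and $w_0=t_1\mathbf I+m_1\mathbf J+\sigma_1Z$.
>
> **Procedure:** for $n=0,1,\dots$
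>
> $\quad x_n=\operatorname{prox}_{\gamma_1F}w_n$
>
> $\quad z_n=x_n+\frac{\gamma_2}{\gamma_1}(x_n-w_n)-\gamma_2(x_n-Z)$
>
> $\quad y_n=\operatorname{prox}_{\gamma_2G}z_n$
>
> $\quad w_{n+1}=w_n+\frac1p(y_n-x_n)$

For a solution of (2), define
$$\alpha(c)=\frac{\delta^2+\sum_{k\ge2}u_k^2c^k}{v_1^2},\qquad\beta(c)=\frac{\delta^2+\sum_{k\ge2}v_k^2c^k}{u_1^2},\qquad\kappa=\alpha'(1)\beta'(1),$$
$$c_0=\beta(0),\qquad c_{n+1}=\beta(\alpha(c_n)),\qquad\varepsilon_n^2=\sum_{k\ge1}u_k^2(1-c_n^k).$$

**Theorem 1.** *Either $\|X^\star-c\mathbf I-c'\mathbf J\|\to0$ for some constants $c,c'$, or (2) has a solution. For every solution of (2) and every $n\ge0$, the following hold:*

1. *The output $X$ of any adaptive scheme of depth at most $n$ satisfies $\|X-X^\star\|\ge\varepsilon_n-o(1)$.*
2. *Some scheme with $n$ spectral maps satisfies $\|X-X^\star\|\to\varepsilon_n$.*
3. *Algorithm 1 satisfies $\|x_n-X^\star\|\le\sqrt2\,\varepsilon_n+o(1)$.*
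4. *We have $\varepsilon_n\le\kappa^{n/2}\lim_d\|X^\star\|$. If $\kappa>0$, then $\varepsilon_{n+1}/\varepsilon_n\to\sqrt\kappa$ as $n\to\infty$.*

**Remark 1.** Computing $x_n$ takes $n$ eigendecompositions. The lower bound allows much more: any fixed number of eigendecompositions per round, free entrywise work, and nonlinearities unrelated to $f$ and $g$. In the first alternative of the theorem, no eigendecomposition is needed.

**Remark 2.** The limit $d\to\infty$ is taken with $n$ fixed, and we do not quantify the $o(1)$ terms. The lower bound concerns schemes. It does not cover, for instance, interior point methods.

### 3.1 Proof of Theorem 1

We use the bound $\kappa<1$ from Theorem 2(1) below, whose proof relies only on (2).

**Step 1: Solvability of (2).** For arbitrary $U\in L^2(\mu_1)$ and $V\in L^2(\mu_2)$ with coefficients $u_k,v_k$, and for real $r,\delta$, minimize
$$\mathcal E=\tfrac12(u_0^2+v_0^2+r)-\delta+\int f(U)\,d\mu_1+\int g(V)\,d\mu_2$$
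subject to $u_0\in K_g$, $v_0\in K_f$ and
$$\operatorname{Var}U\le r,\qquad\operatorname{Var}V\le r,\qquad\delta^2+r\le u_1^2+v_1^2.\tag{3}$$
The constraints imply $\delta^2\le r$, so the sublevel sets are bounded. They are also weakly closed.

Write $\xi^\star=v_0\mathbf I+u_0\mathbf J+\xi'$ with $\xi'\in\mathcal K$. Choose symmetric unit vectors $a\in\mathcal A$ and $b\in\mathcal B$ along the projections of $\xi'$ onto these spaces. Let $U(a)$ and $V(b)$ be the conditional expectations of $u_0\mathbf J+\xi'$ given $a$, and of $v_0\mathbf I+\xi'$ given $b$. Take $r=\|\xi'\|^2$ and $\delta=\langle e,\xi'\rangle$. Then $u_1^2+v_1^2=r+\delta^2$, so this point is feasible. Thus $\mathcal E$ attains its minimum, and by Jensen's inequality this minimum is at most the optimal value in Lemma 4.

Let $\mathcal E_0$ be the minimum of the objective in Lemma 4 over $\mathbb R\mathbf I\oplus\mathbb R\mathbf J$. If $\xi^\star$ lies in this plane, the first alternative holds. Otherwise $\min\mathcal E<\mathcal E_0$, and we show that this inequality yields a solution of (2).

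By Jensen's inequality, feasible points with $\delta\le0$ have $\mathcal E\ge\mathcal E_0$. So a minimizer has $\delta>0$. By (3) we have $u_1^2,v_1^2\ge\delta^2$, and after reflecting the arguments we may assume $u_1,v_1>0$.

Replace $u_1^2+v_1^2$ in (3) by its linearization at the minimizer. This gives a convex problem with the same minimizer. Replacing $(r,\delta)$ by $(r+\delta^2/2,0)$ makes the three inequalities strict, so they have multipliers $\lambda_1/2,\lambda_2/2,\eta/2\ge0$. Stationarity in $\delta$ and $r$ gives $\eta\delta=1$ and $\lambda_1+\lambda_2=1+\eta$. Thus $p=\delta\lambda_1$ and $q=\delta\lambda_2$ satisfy $p+q=1+\delta$.

Since $U$ is not constant, $u_0$ is interior to $\operatorname{dom}f$. Hence the constraint $u_0\in K_g$ has a multiplier $\nu$ in the normal cone of $K_g$ at $u_0$. Almost everywhere,
$$0\in\partial f(U(x))+u_0+\nu+\lambda_1(U(x)-u_0)-\eta u_1x.$$
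If $\lambda_1>0$, this says that $U(x)=\operatorname{prox}_{\gamma_1f}(m_1+\sigma_1x)$, where
$$\gamma_1=1/\lambda_1,\qquad\sigma_1=u_1/p,\qquad m_1=u_0-\gamma_1(u_0+\nu).$$
Nonexpansiveness gives $u_1\le\sigma_1$, so $p\le1$ and $q\ge\delta>0$. The same argument applies to $V$. At least one of $\lambda_1,\lambda_2$ is positive, so both are.

All three inequalities in (3) are therefore equalities, which gives the middle column of (2). The number $t_2=u_0+\gamma_2\nu$ satisfies $P_{K_g}t_2=u_0=pm_1+qt_2$, and $t_1$ is defined symmetrically. This solves (2).

**Step 2: The structure of $\xi^\star$.** Fix any solution of (2). For symmetric unit vectors $a\in\mathcal A$ and $b\in\mathcal B$, set
$$\Phi(a)=\frac{\delta e+\sum_{k\ge2}u_kH_k(a)}{v_1}\in\mathcal B,\qquad\Psi(b)=\frac{\delta e+\sum_{k\ge2}v_kS_k(b)}{u_1}\in\mathcal A.$$
By (1),
$$\langle\Phi a,\Phi a'\rangle=\alpha(\langle a,a'\rangle),\qquad\langle\Psi b,\Psi b'\rangle=\beta(\langle b,b'\rangle).\tag{4}$$
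Since $\alpha(1)=\beta(1)=1$, both maps preserve unit length. Since $1-c^k\le k(1-c)$ on $[-1,1]$, the map $\Psi\circ\Phi$ is a $\sqrt\kappa$-contraction. From now on, $a$ denotes its fixed point and $b=\Phi a$. Put
$$\xi=v_0\mathbf I+u_0\mathbf J+u_1a+v_1b-\delta e,\quad w=t_1\mathbf I+m_1\mathbf J+\sigma_1a,\quad z=m_2\mathbf I+t_2\mathbf J+\sigma_2b.$$
Then
$$\xi=v_0\mathbf I+U(a)=\operatorname{prox}_{\gamma_1\mathbf F}w,\qquad\xi=u_0\mathbf J+V(b)=\operatorname{prox}_{\gamma_2\mathbf G}z.\tag{5}$$
Moreover, $pw+qz=\xi+\delta e$ by (2). This is the optimality condition
$$\frac{w-\xi}{\gamma_1}+\frac{z-\xi}{\gamma_2}+\xi-e=0,\tag{6}$$
so $\xi=\xi^\star$.

**Step 3: The lower bound.** Give $e$ height $0$. Give a parallel shape the largest height of its parts, and a series shape one more than the largest height of its parts. Let $\mathcal H_n$ be the symmetric part of the closed span of $\mathbf I$, $\mathbf J$ and the shapes of height at most $n$. Let $\Pi_n$ be the projection onto $\mathcal H_n$.

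In the entrywise reading, these shapes and $\mathbf J$ span the $L^2$ space generated by the non-parallel shapes of height at most $n$. In the spectral reading, they lie in the Fock space over the non-series shapes of height at most $n$. All shapes in that Fock space have height at most $n+1$. Hence
$$\mathsf E_\varphi\mathcal H_n\subset\mathcal H_n,\qquad\mathsf S_\varphi\mathcal H_n\subset\mathcal H_{n+1}.$$
By Lemma 2, the output $X$ of a scheme of depth at most $n$ represents an element of $\mathcal H_n$.

We now compute the distance from $\xi^\star$ to $\mathcal H_n$. Let $a_n=\Pi_na$ and $b_n=\Pi_nb$. The projection $\Pi_n$ acts separately on each factor of a Gaussian Wick product. Therefore
$$\|\Pi_nH_k(a)\|^2=\|a_n\|^{2k},\qquad\text{and similarly}\qquad\Pi_{n+1}S_k(b)=b_n^{\otimes k}\quad(k\ge2).$$
It follows that $\|b_n\|^2=\alpha(\|a_n\|^2)$ and $\|a_{n+1}\|^2=\beta(\|b_n\|^2)$. Since $a_0=\delta e/u_1$, we get $\|a_n\|^2=c_n$. By (5),
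$$\|\xi^\star-\Pi_n\xi^\star\|=\varepsilon_n.$$

Thus $\lim\mathbb E\|X-X^\star\|^2\ge\varepsilon_n^2$. The error $\|X-X^\star\|$ is a $C/d$-Lipschitz function of $Z$ for $\|\cdot\|_F$. Its variance therefore tends to zero, and the bound holds in probability.

Finally, the output of a scheme is $C(1+\|Z\|)$-Lipschitz in its parameters on compact sets. For the step sizes, this follows from
$$\|\operatorname{prox}_{\gamma F}X-\operatorname{prox}_{\gamma'F}X\|\le|1-\gamma'/\gamma|\,\|X-\operatorname{prox}_{\gamma F}X\|$$
and its analogue for $G$. A finite net then gives the lower bound simultaneously for all parameter values. This proves conclusion 1.

**Step 4: Attainment.** We have $\Pi_nU(a)=U_n(a_n)$ for the regular function
$$U_n(x)=\int U\big(x+\sqrt{1-c_n}\,y\big)\,d\mu_1(y).$$
So one entrywise map applied to $a_n$ yields both
$$\Pi_n\xi^\star=v_0\mathbf I+U_n(a_n)\quad\text{and}\quad v_1b_n=\delta e+U_n(a_n)-u_0\mathbf J-u_1a_n.$$
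Next, $u_1a_{n+1}=\delta e+V_n(b_n)$, where $V_n(x)=\sum_{k\ge2}v_k\|b_n\|^kS_k(x/\|b_n\|)$. This function is Lipschitz on the spectrum of $b_n$: by geometric decay if $\|b_n\|<1$, and because $V$ is Lipschitz if $\|b_n\|=1$. It extends to a bounded regular function. Hence $n$ spectral maps suffice to produce $\Pi_n\xi^\star$, which proves conclusion 2.

**Step 5: Algorithm 1.** The linear updates can be written as
$$qz_n=x_n-pw_n+\delta Z,\qquad pw_{n+1}=y_n-qz_n+\delta Z.$$
Run the algorithm in $\mathcal H$ with $e$ in place of $Z$. By (2) and induction, with $\hat a_n=(\Psi\circ\Phi)^ne$,
$$w_n=t_1\mathbf I+m_1\mathbf J+\sigma_1\hat a_n,\qquad z_n=m_2\mathbf I+t_2\mathbf J+\sigma_2\Phi\hat a_n.$$
We have $\langle e,a\rangle=\sqrt{c_0}\ge c_0$. Since $\alpha$ and $\beta$ are nondecreasing on $[0,1]$, (4) gives $\langle\hat a_n,a\rangle\ge c_n$. Hence
$$\|x_n-\xi^\star\|^2=2\sum_{k\ge1}u_k^2\big(1-\langle\hat a_n,a\rangle^k\big)\le2\varepsilon_n^2.$$
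Lemmas 2 and 4, together with concentration, give conclusion 3.

**Step 6: The rate.** We can write
$$\varepsilon_n^2=u_1^2(1-c_n)+v_1^2(1-\alpha(c_n)).$$
By convexity of $\alpha$ and $\beta$, each term is multiplied by at most $\kappa$ when $n$ increases by one. Also $\varepsilon_0\le\|\xi^\star\|$. If $\kappa>0$, then $c_n<1$ for all $n$ and $c_n\to1$, so both ratios tend to $\alpha'(1)\beta'(1)$. This proves conclusion 4. ∎

## 4 A Universal Rate

The optimal rate $\sqrt\kappa$ depends on $f$ and $g$, but it cannot approach one. Set $\kappa_\star=16/\pi^2-1$.

**Theorem 2.**

1. *Every solution of (2) satisfies $\kappa\le\kappa_\star\big(1-\frac{\delta}{pq}\big)<\kappa_\star$.*
2. *The supremum of $\kappa$ equals $\kappa_\star$, already over the pairs $f,g$ that are linear on $[0,+\infty[$ and infinite elsewhere.*

**Remark 3.** Suppose that the smooth term is $\frac\mu2\|X\|^2-\langle Z,X\rangle$ for some $\mu>0$. Rescaling gives Problem 1 with the functions $\mu f(\cdot/\mu)$ and $\mu g(\cdot/\mu)$. The relative error bound $\sqrt2\,\kappa_\star^{n/2}$ therefore holds however weak the strong convexity is.

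Nonexpansiveness alone gives only $\kappa\le1-\delta/(pq)$, which degenerates as $\delta\to0$. The uniform gap comes from the following sharp inequality for the semicircle law.

**Lemma 5.** *Let $\chi=\sum_k\chi_kS_k$ be nondecreasing and $1$-Lipschitz on $[-2,2]$, and let $q=\chi_1$. Then*
$$\sum_{k\ge2}k\chi_k^2\le\kappa_\star\,q(1-q),$$
*with equality for $\chi(x)=x_+$.*

*Proof.* We first reduce to hinge functions. If $y$ is uniform on the unit sphere of $\mathbb R^6$, then $2y_1$ has law $\frac13(4-x^2)\,d\mu_2(x)$. The Chebyshev equation reads
$$\big((4-x^2)^{3/2}S_k'\big)'=-k(k+2)(4-x^2)^{1/2}S_k.$$
It shows that the $S_k'$ are the orthogonal polynomials of this law, with squared norms $k(k+2)/3$, and that $\chi'=\sum_{k\ge1}\chi_kS_k'$. In particular, $S_k'(2y_1)$ is a spherical harmonic of degree $k-1$.

Let $\phi(y)=\chi'(2y_1)$, so that $0\le\phi\le1$ and $\phi$ has mean $q$. Let $\mathcal P_r$ be the Poisson operator of the sphere, which multiplies harmonics of degree $j$ by $r^j$. Then
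$$\sum_{k\ge1}k\chi_k^2=\int_0^13r^2\langle\phi,\mathcal P_r\phi\rangle\,dr.$$
The form $\langle\phi,\mathcal P_r\phi\rangle$ is convex and weakly continuous. Among all $\phi$ with $0\le\phi\le1$ and mean $q$, it is therefore maximized by an indicator function.

The Baernstein–Taylor inequality [18] states that, for a bounded kernel that decreases with distance, the double integral of the kernel over a set of given measure is largest for a spherical cap. The Poisson kernel is of this kind, and a cap corresponds to $\chi(x)=(x-2\cos\theta)_+$. It suffices to treat these functions. Both sides of the inequality are invariant under $\theta\mapsto\pi-\theta$, so assume $0<\theta\le\pi/2$.

Define
$$D(\theta)=q-\sum_{k\ge1}k\chi_k^2=q(1-q)-\sum_{k\ge2}k\chi_k^2.$$
We show that $D/(q(1-q))$ decreases to $1-\kappa_\star$ as $\theta$ increases to $\pi/2$.

Write $s=\sin\theta$, $c=\cos\theta$ and $r_l=\sin(l\theta)/l$, with $r_0=\theta$. Let $\omega_k$ be the coefficients of the indicator of $\{x>2c\}$. Direct integration gives
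$$\pi\omega_k=r_k-r_{k+2},\qquad\pi\chi_k=r_{k-1}-r_{k+3}-2c(r_k-r_{k+2}),\qquad\frac{d\chi_k}{d\theta}=2s\omega_k.$$
In particular, $q'=8s^4/(3\pi)$ and
$$\sum_{k\ge0}\chi_k\omega_k=\chi_0=\frac2\pi\Big(s-\frac{s^3}3-c\theta\Big).$$
We also have $\pi(k+1)\omega_k=r_k+r_{k+2}-2s\cos((k+1)\theta)$. The following two sums telescope:
$$\sum_{k\ge0}\pi\chi_k(r_k+r_{k+2})=2\theta s-2c\theta^2,\qquad\sum_{k\ge0}\pi\chi_k\cos((k+1)\theta)=sc-\theta.$$
Since $\chi_k=O(k^{-2})$ and $\omega_k=O(k^{-1})$ uniformly in $\theta$, we may differentiate termwise. Substituting these identities gives
$$D'=q'-4s\sum_kk\chi_k\omega_k=\frac8{\pi^2}\,sc\,L(\theta),\qquad L=(\pi-2\theta)\tan\theta+s^2-\theta(\pi-\theta).$$

We use the monotone l'Hôpital rule [19]: if $A$ and $B$ vanish at a common endpoint, $B'\ne0$, and $A'/B'$ decreases, then $A/B$ decreases. On $]0,\pi/2[$ it gives three facts:

- $(\pi-2\theta-2sc)/(3c^3)$ decreases, because the ratio of the derivatives is $4/(9s)$.
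- $L/s^3$ decreases, because $L(0)=0$ and $L'/(s^3)'$ is the preceding function.
- $c/(1-2q)$ decreases, because the ratio of the derivatives is $3\pi/(16s^3)$.

All three functions are positive. Consequently
$$\frac{D'}{(q(1-q))'}=\frac3\pi\cdot\frac L{s^3}\cdot\frac c{1-2q}$$
decreases. Since $D$ and $q$ vanish at $\theta=0$, so does $D/(q(1-q))$ decrease.

At $\theta=\pi/2$ we have $q=\frac12$, and integrating $D'$ gives $D=\frac12-\frac4{\pi^2}$. The ratio there is $2-16/\pi^2=1-\kappa_\star$. ∎

### 4.1 Proof of Theorem 2

1: Since $0\le U'\le\sigma_1$,
$$\sum_{k\ge1}ku_k^2=\int U'^2\,d\mu_1\le\sigma_1\int U'\,d\mu_1=\frac{u_1^2}p.$$
Lemma 5 applies to $V/\sigma_2$, whose coefficient of $S_1$ is $q$. Hence
$$\kappa=\frac{\sum_{k\ge2}ku_k^2}{u_1^2}\cdot\frac{\sum_{k\ge2}kv_k^2}{v_1^2}\le\frac{1-p}p\cdot\kappa_\star\frac{1-q}q=\kappa_\star\Big(1-\frac\delta{pq}\Big).\tag{7}$$

2: Fix $\delta\in\left]0,\frac12\right[$, and set $p=\frac12+\delta$ and $q=\frac12$. Take
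$$U(x)=\sigma_1(x+s_1)_+,\qquad V(x)=\sigma_2x_+,\qquad\text{where }\mu_1(x>-s_1)=p.$$
The first column of (2) holds, and (7) is an equality. The middle column has the form
$$u_1^2=\delta^2+\vartheta_2v_1^2,\qquad v_1^2=\delta^2+\vartheta_1u_1^2,$$
where $\vartheta_1,\vartheta_2\ge0$ do not depend on the scales and $\vartheta_1\vartheta_2\le\kappa<1$. It therefore determines positive $\sigma_1,\sigma_2$.

The last column holds with $t_1=v_0$, $t_2=u_0$, $m_1=(1-\gamma_1)u_0$ and $m_2=(1-\gamma_2)v_0$. Finally, give $f$ and $g$ the slopes $(m_1-\sigma_1s_1)/\gamma_1$ and $m_2/\gamma_2$ on $[0,+\infty[$. Then $U$ and $V$ are the required proximal maps, so (2) holds. We obtain $\kappa=\kappa_\star(1-p)/p$, which tends to $\kappa_\star$ as $\delta\to0$. ∎

## 5 Projections to the Doubly Nonnegative Cone

Let $f=g=\iota_{[0,+\infty[}$, so that $X^\star$ is the projection of $Z$ to the DNN cone.

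### 5.1 Optimal parameters

In Step 1 we have $\mathcal E_0=0$. The point $U=\epsilon x_+$, $V=\epsilon(x+2)$, $r=\epsilon^2$, $\delta=\epsilon/2$ is feasible, and it has $\mathcal E<0$ for small $\epsilon>0$. So (2) has a solution.

Since $u_0,v_0>0$, we have $t_2=u_0$ and $t_1=v_0$. Put $s_i=m_i/\sigma_i$ and
$$p_i(s)=\int x(x+s)_+\,d\mu_i,\qquad\delta_i(s)=p_i(s)\,\frac{\int(x+s)_-\,d\mu_i}{\int(x+s)_+\,d\mu_i}.$$
The outer columns of (2) become $p=p_1(s_1)$, $q=p_2(s_2)$ and
$$\delta=\delta_1(s_1)=\delta_2(s_2)=p_1(s_1)+p_2(s_2)-1.$$

Each $p_i$ is nondecreasing. Each $\delta_i$ is strictly decreasing where it is positive, because the mean of $\mu_i$ reweighted by $(x+s)_+$ is nonincreasing in $s$. So the solution with $\delta>0$ is unique. Moreover, $\delta>0$ forces $s_2<2$. Hence $p,q<1$ and $\delta<\min(p,q)$, which gives $s_1,s_2>0$.

Numerical evaluation, which no proof relies on, gives
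$$s_1\approx0.326,\quad s_2\approx0.358,\quad\gamma_1\approx0.44,\quad\gamma_2\approx0.43,\quad1/p\approx1.59,\quad\sqrt\kappa\approx0.44.$$
Thus about three eigendecompositions per digit are necessary and sufficient.

### 5.2 Linear convergence of IFDR

Let $P_1$ and $P_2$ be the entrywise and spectral positive parts, and let
$$Tw=w-P_2w+P_1\big(2P_2w-w-\gamma(P_2w-Z)\big).$$
With constant parameters and $\bar x_0=\bar x_1=0$, IFDR [1] reads
$$w_n=\bar x_n+\tau(\bar x_n-\bar x_{n-1}),\qquad x_n=P_2w_n,\qquad\bar x_{n+1}=w_n+\lambda(Tw_n-w_n).$$
For general pairs of convex sets, three-operator splitting can converge arbitrarily slowly [2]. This does not happen here.

**Theorem 3.** *Suppose that $\gamma\in\left]0,2\right[$, $\tau\in\left[0,1\right[$ and*
$$0<\lambda<\frac{4-\gamma}2\cdot\frac{(1-\tau)^2}{1-\tau+2\tau^2}.$$
*Then there are $C$ and $\varrho<1$, depending only on $\gamma,\tau,\lambda$, such that $\lim_d\|x_n-X^\star\|\le C\varrho^n$ for all $n$.*

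*Proof.* By Lemmas 2 and 4 and concentration, it suffices to run the method in $\mathcal H$ with $e$ in place of $Z$. By (5) and (6),
$$\xi^\star-e=N^\star+\Lambda^\star,\qquad N^\star=\frac{\sigma_1}{\gamma_1}(a+s_1)_-,\qquad\Lambda^\star=\frac{\sigma_2}{\gamma_2}(b+s_2)_-,$$
where the negative parts are entrywise and spectral, respectively. So $w^\star=\xi^\star-\gamma\Lambda^\star$ is a fixed point of $T$. We claim that on every bounded set
$$\|w-w^\star\|\le C\|w-Tw\|.\tag{8}$$

Suppose not. Then there is a bounded sequence of points $w$ with $D=\|w-w^\star\|>0$ and $\|w-Tw\|=o(D)$. Put
$$x=P_2w,\quad z=2x-w-\gamma(x-e),\quad y=P_1z,\quad\Lambda=\frac{x-w}\gamma,\quad N=\frac{y-z}\gamma.$$
Let $\Delta$ denote differences from the values at $w^\star$. All these differences are $O(D)$, and
$$\Delta N+\Delta\Lambda=\Delta x+(y-x)/\gamma,\qquad\langle\Delta\Lambda,\Delta x\rangle\le0,\qquad\langle\Delta N,\Delta y\rangle\le0.$$
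Since $y-x=o(D)$, pairing the identity with $\Delta x$ gives $\Delta x=o(D)$. Thus $\Delta N+\Delta\Lambda=o(D)$ and $\|\Delta\Lambda\|\sim D/\gamma$.

Both $x$ and $y$ tend to $\xi^\star$, whose $\mathbf I$ and $\mathbf J$ components are positive. Eventually, then, $\Delta N$ has no $\mathbf I$ component and $\Delta\Lambda$ has no $\mathbf J$ component. Every shape lies in $\mathcal A$ or in $\mathcal B$, so
$$\|\Delta\Lambda\|^2\le\|P_{\mathcal A}\Delta N\|^2+\|P_{\mathcal B}\Delta\Lambda\|^2+o(D^2).\tag{9}$$

In the entrywise reading, $\Delta N$ is supported on the event $\{a\le-s_1\}\cup\{y=0\}$. The probability of $\{y=0,\ a>-s_1\}$ tends to zero. A unit vector $\zeta\in\mathcal A$ is a multiple of $a$ plus an independent centered Gaussian. Therefore
$$\mathbb E\,\zeta^21_{a\le-s_1}\le\vartheta:=\max\big\{\mathbb E1_{a\le-s_1},\ \mathbb Ea^21_{a\le-s_1}\big\}<\tfrac12.$$
The Cauchy–Schwarz inequality gives $\|P_{\mathcal A}\Delta N\|^2\le(\vartheta+o(1))\|\Delta N\|^2$.

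In the spectral reading, let $Q=1_{b\le0}$ and let $\zeta\in\mathcal B$ be a symmetric unit vector. Its operator norm is $2$. The automorphism induced by $-\mathrm{Id}$ on $\mathcal B$ shows that $\|\zeta Q\|^2=\frac12$.

On the range of $1-Q$ we have $\xi^\star\ge\sigma_2s_2>0$ and $\Lambda^\star=0$. Since $x\Lambda=0$, there is a fixed bounded operator $R$ with $(1-Q)\Delta\Lambda=R(\xi^\star-x)\Lambda$. Hence
$$|\langle\zeta,\Delta\Lambda\rangle|\le\|\zeta Q\|\,\|\Delta\Lambda\|+C\|\Delta x\|\,\|\Lambda\|=\big(2^{-1/2}+o(1)\big)\|\Delta\Lambda\|.$$
Now (9) gives $1\le\vartheta+\frac12$, a contradiction. This proves (8).

We conclude with the usual inertial energy [20]. The operator $T$ is $\frac2{4-\gamma}$-averaged [2]. With $\nu=\frac{4-\gamma}{2\lambda}-1>0$, it follows that
$$\|\bar x_{n+1}-w^\star\|^2\le\|w_n-w^\star\|^2-\nu\|\bar x_{n+1}-w_n\|^2.$$
Let $A_n=\|\bar x_n-w^\star\|^2$ and $B_n=\|\bar x_n-\bar x_{n-1}\|^2$. Then
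$$\|w_n-w^\star\|^2=(1+\tau)A_n-\tau A_{n-1}+\tau(1+\tau)B_n,$$
$$\|\bar x_{n+1}-w_n\|^2\ge(1-\tau)B_{n+1}-\tau(1-\tau)B_n.$$
So the energy $E_n=A_n-\tau A_{n-1}+\tau\big(1+\tau+\nu(1-\tau)\big)B_n$ satisfies
$$E_{n+1}\le E_n-\big(\nu(1-\tau)^2-\tau(1+\tau)\big)B_{n+1}.$$
The coefficient in parentheses is positive by hypothesis.

From $A_n\le\tau A_{n-1}+E_1$ we see that the iterates are bounded, and hence $\sum B_n<\infty$. By (8), $A_{n-1}+A_n\le C(B_n+B_{n+1})$. Thus $E_n$ decreases to zero, and
$$E_{n+1}\le E_n\le C(E_{n-1}-E_{n+1}).$$
It follows that $E_n$, $B_n$ and $A_n$ decay geometrically. So does $\|x_n-\xi^\star\|\le\|w_n-w^\star\|$. ∎

By Theorems 1 and 3, in the limit $d\to\infty$ IFDR needs $\Theta(\log(1/\epsilon))$ eigendecompositions to reach accuracy $\epsilon$ on this problem. No rule for choosing its inertia or its restarts makes its rate smaller than the rate $\sqrt\kappa$ of Algorithm 1.
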